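\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{examp}{Example}
\numberwithin{equation}{section}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title[The sharp threshold for strong recovery]{The sharp threshold for strong recovery on every graph and over every finite group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In group synchronization one sees noisy group differences along the edges of a graph, and strong recovery means finding all the true differences with probability tending to one. Stich proved that this is possible on the complete digraph when the group is fixed and the flip probability stays away from the value at which the observations are pure noise. For the same noise model we locate the threshold, up to a factor $1+o(1)$ in the signal, for arbitrary connected graphs and finite groups of arbitrary, possibly growing, order. The only side condition is that the weakest cut carry unbounded information, which is necessary unless the noise degenerates. The threshold compares two curves: an explicit error exponent of the noise, and the spanning tree packing number of the graph as its edges are contracted in random order. Above the threshold strong recovery is possible, and below it every estimator fails with probability tending to one.
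\end{abstract}

\maketitle

\section{Introduction}
Let $G=(V,E)$ be a connected directed graph and let $\fG$ be a group of finite order $q\ge2$. Each vertex $u$ carries a hidden label $X(u)\in\fG$. Each edge $(u,v)$ reports the difference $X(u)^{-1}X(v)$, except that with probability $p$ it reports a uniformly chosen wrong element. We ask for which $G$, $\fG$ and $p$ all the differences can be recovered.

To see what the answer must account for, take $n$ triangles with one common vertex and measure every side many times. If $q$ is fixed, the obstacle to recovery is a single vertex whose measurements are unusually bad. If $q$ is very large, there is a second obstacle: the measurements of a typical triangle may not contain the $2\log q$ units of information needed to name two labels. For $q=n^2$ the threshold is determined by neither of these. It comes from rare triangles in which all three sides are moderately bad. We work out this example in Section 1.2.

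Stich \cite{Stich} proved that, for a fixed group, strong recovery is possible on the complete digraph if $p$ is bounded away from $p_c=1-1/q$. He also showed that it is impossible on graphs of bounded degree unless $p$ tends to zero quickly, and he asked about broader classes of graphs, in particular dense graphs and expanders. Sharp thresholds are known for special graphs. For $q=2$, see \cite{ABBS,HWX} for Erd\H{o}s--R\'enyi graphs and \cite{CKST} for graphs with locality. For a fixed cyclic group on an Erd\H{o}s--R\'enyi graph, the threshold is attained by a projected power method \cite{CC} and by semidefinite programming \cite{CL}. The work closest to ours is that of Chen, Suh and Goldsmith \cite{CSG}, who allow general graphs, alphabets and channels. Their necessary and sufficient conditions, stated in terms of cuts, agree up to a constant factor for homogeneous graphs and alphabets of at most polynomial size.

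We prove a positive and a negative result that meet, with the exact constant, on all graphs and for groups of all orders. The graph enters through its strength, or fractional spanning tree packing number \cite{Cun}, followed along a random contraction. The strength of a fixed graph also appears in recent work on planted matchings \cite{WH}. The positive result combines Gallager's bounding method \cite{Gal}, the decomposition of a graph into layers of increasing strength, and the sampling argument of Karger, Klein and Tarjan \cite{KKT}. The negative result combines a planting argument with Karger's use of tree packings to describe small cuts \cite{Kar}. Planting and density decompositions play related roles in the recovery of planted subgraphs \cite{MNSSZ,LPRZ}. Our results are information-theoretic, and we make no claim about running time.

Section 1.1 contains the definitions and Section 1.2 the statements. The positive result is proved in Section 2 and the negative result in Section 3. Section 4 evaluates the threshold on expanders.

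\subsection{Definitions/Problem Statement}
Graphs are finite and may have parallel edges. Loops carry no information and are discarded. Directions matter only in the map $\psi:\fG^V\to\fG^E$ given by $\psi(x)_e=x(u)^{-1}x(v)$ for an edge $e$ from $u$ to $v$.

\begin{defn}
A \emph{synchronization problem} is a triple $\fQ=(G,\fG,p)$, where $G$ is connected and has at least two vertices. The labeling $X$ is uniform on $\fG^V$. Given $X$, the observations $Y_e$ are independent. Each equals $\psi(X)_e$ with probability $a$, and equals each other group element with probability $b$, where
\[
a=1-p,\qquad b=p/(q-1).
\]
A sequence $\{\fQ_n\}$ has the \emph{strong recovery property} if there are estimators $T_n$ with $\P(T_n(Y_n)=\psi(X_n))\to1$.
\end{defn}

This is the model of \cite{Stich} with uniform prior and uniform observation kernel, except that the group may depend on $n$.

\begin{defn}
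The \emph{signal} is $s=(p_c-p)/p_c$ if $p\le p_c$, and $s=(p-p_c)/(1-p_c)$ if $p>p_c$. We put $B=(\sqrt a-\sqrt b)^2$. For $0<s<1$, the \emph{exponent} at rate $R\ge0$ is
\[
U(R)=\max_{0\le\rho\le1}\bigl(\varphi(\rho)-\rho R\bigr),\qquad
\varphi(\rho)=a+\rho b-(1+\rho)(ab^\rho)^{1/(1+\rho)}.
\]
\end{defn}

The function $U$ is a Poisson form of the random coding exponent; compare \cite{Gal,Wyn}. Whenever we vary $s$, we keep $q$ fixed and keep $p$ on the same side of $p_c$. Then $(a,b)$ is an affine function of $s\in[0,1]$ and equals $(1/q,1/q)$ at $s=0$.

For a partition $P$ of the vertices of a graph $H$, let $r(P)=|P|-1$ and let $\partial P$ be the set of edges between different parts. Let $H/P$ be the \emph{contraction} in which each part becomes one vertex. A partition with one part, or a graph with one vertex, is \emph{trivial}.

\begin{defn}
The \emph{strength} and the \emph{rate} of a nontrivial graph $H$ are
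\[
\tau(H)=\min_{P\text{ nontrivial}}\frac{|\partial P|}{r(P)},\qquad R(H)=\frac{\log q}{\tau(H)}.
\]
A trivial graph has strength $\infty$.
\end{defn}

The strength lies between half the edge connectivity and the edge connectivity, and contraction cannot decrease it. By the theorem of Nash-Williams and Tutte \cite{NW,Tut}, a nontrivial $H$ has $\lfloor\tau(H)\rfloor$ edge-disjoint spanning trees.

\begin{defn}
Give the edges of $G$ independent uniform times in $[0,1]$. An edge is \emph{open} at time $t$ if its time is at most $t$, and \emph{closed} otherwise. Let $G_t$ be obtained by contracting the edges open at time $t$. The \emph{critical signal} $s^*$ is the infimum of those $s\in(0,1)$ for which, with probability at least $1/2$,
\begin{equation}\label{test}
U\bigl(R(G_t)\bigr)>t\quad\text{for every $t$ such that $G_t$ is nontrivial.}
\end{equation}
If there is no such $s$, then $s^*=1$.
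\end{defn}

Thus $s^*$ depends only on the undirected graph, on $q$, and on the side of $p_c$ under consideration. Since strength is computable in polynomial time \cite{Cun}, the probability of \eqref{test} can be estimated by simulation.

\subsection{Main Results}
In both theorems, $\{\fQ_n\}=\{(G_n,\fG_n,p_n)\}$ is an arbitrary sequence of synchronization problems, $s_n$, $s_n^*$ and $B_n$ are the associated quantities, and $\eps\in(0,1)$ is fixed.

\begin{thm}\label{T1}
If $s_n\ge(1+\eps)s_n^*$ and $\tau(G_n)B_n\to\infty$, then $\{\fQ_n\}$ has the strong recovery property.
\end{thm}

No regularity or expansion is assumed, and the order of the group may grow at any speed. The next result shows that the constant is exact, and that the second hypothesis is necessary as long as $s_n$ stays away from $1$.

\begin{thm}\label{T2}
\leavevmode
\begin{enumerate}
\item[(a)] If $s_n\le(1-\eps)s_n^*$ and $\tau(G_n)B_n\to\infty$, then $\P(T_n(Y_n)=\psi(X_n))\to0$ for every sequence of estimators.
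\item[(b)] If $s_n\le1-\eps$ and $\tau(G_n)B_n\not\to\infty$, then $\{\fQ_n\}$ does not have the strong recovery property.
\end{enumerate}
In particular, strong recovery is impossible whenever $s_n\le(1-\eps)s_n^*$.
\end{thm}

We have $B-R\le U(R)\le B$. So if $\log q=o(\tau(G)B)$, condition \eqref{test} asks in effect whether bond percolation with parameter $B$ is connected. For larger groups the whole curve $t\mapsto\tau(G_t)$ matters. On expanders this curve can be computed, which answers the question of \cite{Stich} for these graphs with an explicit threshold.

\begin{cor}\label{C1}
Let $G_n$ have $n$ vertices, each incident to $d=d_n$ edges, with at most two edges between any two vertices. Suppose that $d/\log n\to\infty$ and that, for a fixed $c>0$, at least $cd|S|$ edges join each set $S$ of at most $n/2$ vertices to its complement. Let $\bar s_n$ be the infimum of those $s\in(0,1)$ for which
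\begin{equation}\label{expander}
\max_{0\le\rho\le1}\bigl(d\varphi(\rho)-\rho\log q\bigr)\ge\log n,
\end{equation}
or $1$ if there are none. Then strong recovery is possible if $s_n\ge(1+\eps)\bar s_n$ and impossible if $s_n\le(1-\eps)\bar s_n$. On the side $p<p_c$,
\[
\bar s_n\sim2\sqrt{\frac{\log(nq)}{dq}}\quad\text{if }q\log n=o(d),\qquad
\bar s_n\sim\frac{\log n}{d}\quad\text{if }d=o(q\log n).
\]
\end{cor}

The complete digraph has $d=2(n-1)$. For a fixed group, $\bar s_n\to0$ on both sides of $p_c$, so the corollary contains Theorem 1 of \cite{Stich}. For $p<p_c$ and $q=o(n/\log n)$, it replaces the constant gap between $p$ and $p_c$ required there by the optimal gap $p_c\sqrt{2\log(nq)/(nq)}$.

\begin{examp}
Take $n$ triangles with a common vertex, with $k=n^3$ parallel edges on every side. Let $q=n^2$ and $p<p_c$. Near the threshold $qs\to0$, so by \eqref{deriv} below, $\varphi(\rho)\sim C\rho/(1+\rho)$ with $C\sim qs^2/2$. Hence $U(R)=(\sqrt C-\sqrt R)^2+o(C)$ for $C/4\le R\le C$.

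The strength of $G_t$ is $3k/2$ until the last intact triangle disappears, at $t\sim\log n/(3k)$. It is then $2k$ until $G_t$ becomes trivial, at $t\sim\log n/(2k)$. At time $0$ and at these two times, \eqref{test} requires $kC/\log n$ to exceed
\[
4/3,\qquad 3,\qquad (1+1/\sqrt2)^2\approx2.91,
\]
respectively. The middle condition decides, and $s^*\sim\sqrt{6\log n/(kq)}$. Percolation with parameter $B\sim C/2$ is already connected when $kC/\log n$ exceeds $1$.
\end{examp}

In the proofs we drop the index $n$, and we write
\[
\tau=\tau(G),\qquad L=\tau B,\qquad \ell=\log(a/b).
\]
Constants, including those in $O(\cdot)$, may depend on $\eps$ and on other fixed parameters, but not on $n$. The $o(\cdot)$ terms are uniform over all partitions and labelings that occur.

For an edge $e$ from $u$ to $v$ put $N_e=X(u)Y_eX(v)^{-1}$. These variables are independent of each other and of $X$. Each equals the identity $1$ with probability $a$, in which case we call $e$ \emph{correct}, and each other element with probability $b$. Every labeling is a pointwise product $hX$ with $h\in\fG^V$, and $\psi(hX)_e=Y_e$ exactly when $N_e=\psi(h)_e$. On an edge with $\psi(h)_e\ne1$, the likelihood ratio of $hX$ to $X$ is therefore
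\begin{equation}\label{ratio}
\Lambda_e(h)=\begin{cases}b/a&\text{if }N_e=1,\\ a/b&\text{if }N_e=\psi(h)_e,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
On all other edges the ratio is $1$.

\section{Synchronization above the Critical Signal}
We sort the wrong labelings by the partitions on which $h$ is constant. We split the boundary of each partition into layers of nearly constant strength and apply Gallager's bound with a different $\rho$ in each layer. Condition \eqref{test} then shows that there are few enough partitions with given layer sizes. We begin with the properties of the exponent. Put
\[
I(x,y)=x\log(x/y)-x+y,\qquad C=I(a,b),\qquad \alpha_\rho=(ab^\rho)^{1/(1+\rho)}.
\]
A subscript $0$ or $1$ on $a,b,\ell,B,C,\varphi,U$ refers to a signal $s_0$ or $s_1$.

\begin{lemma}\label{channel}
Let $0<s<1$.
\begin{enumerate}
\item[(a)] We have $\varphi\le B\le\min(s,C)$. The function $U$ decreases continuously and strictly from $B$ to $0$ on $[0,C]$, and vanishes afterwards. If $R\le C$, $\rho$ attains $U(R)$ and $\alpha=\alpha_\rho$, then $I(\alpha,b)\ge R$, with equality unless $\rho=1$, and
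\[
U(R)=I(\alpha,a)+I(\alpha,b)-R.
\]
\item[(b)] If $s_0=\kappa s$ with $0<\kappa\le1$, then $\varphi_0\le\kappa\varphi$, $U_0\le\kappa U$ and $B_0\ge\kappa^2B/4$.
\item[(c)] For each $\eps\in(0,1)$ there is $\eta\in(0,1/2)$, depending only on $\eps$, such that if $s_0=(1-\eps)s$ and $0\le R\le C_0$, then
\[
U((1+\eta)R)\ge U_0(R)+4\eta B.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $\sigma=1/(1+\rho)$, direct calculation gives $\varphi(\rho)=I(\alpha_\rho,a)+\rho I(\alpha_\rho,b)$ and
\begin{equation}\label{deriv}
\varphi'(\rho)=I(\alpha_\rho,b)=b\int_0^{\sigma\ell}ye^y\,dy
=b\sigma^2\int_0^\ell ye^{\sigma y}\,dy\ge e^{-\rho(2+|\ell|)}C.
\end{equation}
So $\varphi$ is increasing and strictly concave, with $\varphi(0)=0$, $\varphi'(0)=C$ and $\varphi(1)=B$. Also $B\le|a-b|\le s$. This proves (a).

For fixed $\rho$, the function $\varphi$ is convex in $(a,b)$, hence in $s$, and it vanishes at $s=0$. This gives the first two claims of (b). The third holds because $B$ lies between $(a-b)^2/(4\max(a,b))$ and $(a-b)^2/\max(a,b)$, where $a-b$ is proportional to $s$ and $\max(a,b)$ increases with $s$.

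For (c), let $\kappa=(1+\eps/2)/(1+\eps)$. Since $\varphi\ge(1+\eps)\varphi_0$,
\[
U((1+\eps/2)R)\ge(1+\eps)U_0(\kappa R)\ge U_0(R)+\eps U_0(\kappa C_0).
\]
Choose $\rho\in(0,1)$ with $e^{-\rho(2+|\ell_0|)}=(1+\kappa)/2$. By \eqref{deriv}, $U_0(\kappa C_0)\ge\rho C_0(1-\kappa)/2$. In view of (b), it remains to bound $C_0/(2+|\ell_0|)$ below by a constant times $B_0$. If $\ell_0\ge2$, then
\begin{equation}\label{capacity}
C_0\ge a_0(\ell_0-1)\ge B_0\ell_0/2.
\end{equation}
Otherwise we use $C_0\ge B_0$ and $\ell_0\ge-\log(2/\eps)$, which holds because $a_0\ge\eps/q$ and $b_0\le2/q$.
\end{proof}

Let $0<D\le\infty$. Call a set of vertices \emph{$D$-rigid} if it induces a subgraph of strength at least $D$. Call a graph \emph{$D$-sparse} if its only $D$-rigid sets are single vertices. The following facts are standard.

\begin{lemma}\label{rigid}
Let $H$ be a graph.
\begin{enumerate}
\item[(a)] The image of a $D$-rigid set under a contraction is $D$-rigid.
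\item[(b)] If the parts of $P$ are $D$-rigid and $\tau(H/P)\ge D$, then $\tau(H)\ge D$.
\item[(c)] The maximal $D$-rigid sets form a partition $\Pi=\Pi_D(H)$, and $H/\Pi$ is $D$-sparse. If $D<\infty$, then $|\partial\Pi|\le Dr(\Pi)$.
\item[(d)] If $H$ has $m$ edges, it has at most $e^{m/D}$ partitions into $D$-rigid sets.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $D<\infty$. For (a), pull back a partition of the image. Next let $\Phi(Q)=Dr(Q)-|\partial Q|$. Merging all parts of $Q$ that meet a given $D$-rigid set does not decrease $\Phi$. Doing so for every part of $P$ proves (b).

For (c), let $\Pi$ maximize $\Phi$ with as few parts as possible. Its parts are $D$-rigid, since otherwise a refinement would increase $\Phi$. By merging, every $D$-rigid set lies in one part and $H/\Pi$ is $D$-sparse. Comparison with the trivial partition gives $\Phi(\Pi)\ge0$.

For (d), build a spanning tree of a $D$-rigid set of size $k$ one edge at a time. When there are $j$ components there are at least $D(j-1)$ choices. So there are at least $D^{k-1}(k-1)!$ ordered spanning trees, and at least $D^{k-1}$ spanning trees. Give an edge set $A$ the weight $D^{-|A|}$. For each partition into $D$-rigid sets, the forests whose components are its parts have total weight at least $1$. All edge sets together have weight $(1+1/D)^m$.
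\end{proof}

Assume now that $L\ge1$, and put $M=\tau/\sqrt L$. A partition of $V$ is \emph{regular} if its parts are $M$-rigid in $G$. The next lemma converts a statement about $G_t$ into a count of regular partitions.

\begin{lemma}\label{count}
Let $0<\eta<1$, $0\le t\le B$ and $t'=t+\eta B<1$. Suppose that $\P(\tau(G_t)\ge(1+\eta)D)\ge1/2$. Then for every $F_0\subset E$ and $m>0$,
\[
\sum_P(1-t')^{|\partial P\setminus F_0|}\le8\exp\Bigl(\frac{17Bm}{\eta^2\sqrt L}\Bigr),
\]
where the sum is over regular $P$ such that $F_0\subset\partial P$, $|\partial P|\le m$ and $G/P$ is $D$-sparse.
\end{lemma}

\begin{proof}
Fix such a $P$. For $x\in\{t,t'\}$, let $H_x$ be obtained from $G$ by contracting the edges outside $\partial P$ that are open at time $x$. Regard $Q_x=\Pi_D(H_x)$ as a partition of $V$.

With probability at least $1/4$, we have $\tau(G_t)\ge(1+\eta)D$ and at most $4tm$ edges of $\partial P$ are open at time $t$. Suppose this happens. Merging parts of $Q_t$ along these edges gives a partition of $G_t$, so for finite $D$,
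\[
(1+\eta)D\,(r(Q_t)-4tm)\le|\partial Q_t|\le Dr(Q_t).
\]
Hence $r(Q_t)\le8tm/\eta$. The same bound holds for $D=\infty$, since then $G_t$ is trivial.

Condition on the edges open at time $t$. Starting from $Q_t$, examine the edges outside $\partial P$ one at a time. If an edge joins two current parts, call it a candidate, and merge those parts if the edge is open at time $t'$. Each candidate causes a merge with conditional probability at least $\eta B$, and there are at most $r(Q_t)$ merges. So the expected number of candidates is at most $8m/\eta^2$. By Lemma \ref{rigid}(a), the final partition refines $Q_{t'}$, so every edge of $\partial Q_{t'}\setminus\partial P$ was a candidate. Markov's inequality now gives, unconditionally,
\[
\P(|\partial Q_{t'}|\le17m/\eta^2)\ge1/8.
\]

Let $A_P$ be the event that $\partial P$ is closed at time $t'$ and $|\partial\Pi_D(G_{t'})|\le17m/\eta^2$. Since $Q_{t'}$ does not depend on the times in $\partial P$, we get $\P(A_P)\ge(1-t')^{|\partial P|}/8$.

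On $A_P$, the $D$-sparse graph $G/P$ is a contraction of $G_{t'}$. By Lemma \ref{rigid}(a), $P$ is then a partition of $G_{t'}/\Pi_D(G_{t'})$ into $M$-rigid sets. By Lemma \ref{rigid}(d), at most $\exp(17m/(\eta^2M))$ of the events $A_P$ occur simultaneously. None occurs unless $F_0$ is closed at time $t'$. Therefore
\[
\sum_P\P(A_P)\le(1-t')^{|F_0|}\exp\bigl(17m/(\eta^2M)\bigr),
\]
and the lemma follows because $1/M=B/\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
An estimator can multiply the signal by any $\kappa<1$: it replaces each observation by a uniform element with probability $1-\kappa$. By Lemma \ref{channel}(b), after decreasing $\eps$ we may therefore assume that
\[
s\le1-\eps,\qquad s_0:=(1-\eps)s>s^*,\qquad L\to\infty.
\]
By the same lemma, \eqref{test} holds for $U_0$ with probability at least $1/2$.

\smallskip\noindent\emph{Step 1: parameters.}
Take $\eta$ from Lemma \ref{channel}(c) and let $J=\lceil1/\eta\rceil$. For $0\le j\le J$ define $t_j$, $R_j\in[0,C_0]$ and $D_j$ by
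\[
t_j=jB_0/J,\qquad U_0(R_j)=t_j,\qquad D_j=\frac{\log q}{(1+\eta)R_j}.
\]
Then $D_0<\dots<D_J=\infty$, and $\P(\tau(G_{t_j})\ge(1+\eta)D_j)\ge1/2$ for every $j$. In particular $\tau\ge D_0$.

Fix $K\ge\log(2/\eps)$ with $2e^{-K/2}\le\eta$, and let $\bar\rho=\min(1,K/|\ell|)$. If $\bar\rho<1$, then $\ell>K$, and
\begin{equation}\label{truncate}
\varphi(K/\ell)\ge(1-2e^{-K/2})a.
\end{equation}
The right side is at least $(1-\eta)B$. So restricting $\rho$ to $[0,\bar\rho]$ lowers $U$ by at most $\eta B$. For $1\le j\le J$, let $\rho_j$ maximize $\varphi(\rho)-\rho(1+\eta)R_{j-1}$ on $[0,\bar\rho]$. Then $\rho_1\le\dots\le\rho_J$, and Lemma \ref{channel}(c) gives
\begin{equation}\label{slack}
\varphi(\rho_j)-\rho_j(1+\eta)R_{j-1}\ge t_j+2\eta B.
\end{equation}
Put $\sigma_j=1/(1+\rho_j)$, so that $\sigma_1\ge\dots\ge\sigma_J$.

\smallskip\noindent\emph{Step 2: layers.}
For a regular partition $P$ let $P_j=\Pi_{D_j}(G/P)$, regarded as a partition of $V$. Then $P_0$ is trivial, $P_j$ refines $P_{j-1}$, and $P_J=P$. Each $P_j$ is regular: it is trivial if $D_j\le M$, and otherwise Lemma \ref{rigid}(b) applies. By Lemma \ref{rigid}(a) and (c), the chain associated with $P_i$ is $P_0,\dots,P_i,P_i,\dots,P_i$. Define
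\[
E_j=\partial P_j\setminus\partial P_{j-1},\qquad r_j=|P_j|-|P_{j-1}|,\qquad
\Gamma(P)=\prod_{j=1}^Jq^{\rho_jr_j}(1-\varphi(\rho_j))^{|E_j|}.
\]
The parts of $P_{j-1}$ are $D_{j-1}$-rigid in $G/P$, so $r_j\log q\le(1+\eta)R_{j-1}|E_j|$. For $0\le x\le y<1$ we have $(1-y)e^x\le(1-y)/(1-x)\le1-y+x$. With \eqref{slack}, this yields
\[
\Gamma(P)\le\prod_j(1-t_j-2\eta B)^{|E_j|}\le e^{-\eta B|\partial P|}\prod_j(1-t_j-\eta B)^{|E_j|}.
\]
Sum the last product over regular $P$ with $|\partial P|\le m$, applying Lemma \ref{count} to $P_J,\dots,P_1$ in turn, with $F_0=\partial P_{j-1}$. The result is at most $8^Je^{o(Bm)}$. Every nontrivial $P$ has $B|\partial P|\ge L$. Splitting $|\partial P|$ into dyadic ranges, we conclude that
\begin{equation}\label{sum}
\sum_{P\text{ regular, nontrivial}}e^{\eta B|\partial P|/2}\,\Gamma(P)\to0.
\end{equation}

\smallskip\noindent\emph{Step 3: the estimator.}
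To each nontrivial partition $Q$ of $V$ we assign a pair $(P,F)$. Splitting each part of $Q$ into its maximal $M$-rigid subsets gives a regular partition $P$ with
\[
|\partial P\setminus\partial Q|\le Mr(P)\le|\partial P|/\sqrt L.
\]
Color the parts of $Q$ with $k=\lceil\sqrt L\rceil$ colors so that the set $F$ of bichromatic edges has $|F|\ge(1-1/k)|\partial Q|$. A random coloring achieves this on average. Then $F\subset\partial Q$ and $|\partial P\setminus F|\le2|\partial P|/\sqrt L$. The number of sets $F$ that occur with a given $P$ is at most $k^{r(P)}\le k^{B|\partial P|/L}=e^{o(B|\partial P|)}$.

Given distinct edge labelings $\psi(x)$ and $\psi(x')$, let $Q$ be the partition into level sets of $u\mapsto x'(u)x(u)^{-1}$. It depends only on the unordered pair of edge labelings. One of the two \emph{beats} the other if it has strictly larger likelihood on the set $F$ assigned to $Q$. The estimator returns the edge labeling that beats all others, if there is one.

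It can fail only if, for some assigned pair $(P,F)$, the following event $A_{P,F}$ occurs: there is an $h$, constant on the parts of $P$ and with $\psi(h)_e\ne1$ for all $e\in F$, such that $\prod_{e\in F}\Lambda_e(h)\ge1$.

\smallskip\noindent\emph{Step 4: the set of correct edges.}
Let $\cF$ be the $\sigma$-field generated by the set of correct edges. For a regular $P$ and $e\in E_j$ put
\[
\xi_e=\begin{cases}(b/a)^{\sigma_j}&\text{if }N_e=1,\\ 1+\bigl((a/b)^{\sigma_j}-1\bigr)/(q-1)&\text{otherwise.}\end{cases}
\]
By \eqref{ratio}, $\xi_e=\E[\Lambda_e(h)^{\sigma_j}\mid\cF]$ whenever $\psi(h)_e\ne1$. The inequality $(1+x)^\rho\le1+\rho x$ gives
\begin{equation}\label{moment}
\E\xi_e^{\rho_j}\le\alpha_{\rho_j}+1-a+\rho_j(\alpha_{\rho_j}-b)=1-\varphi(\rho_j).
\end{equation}
Define
\[
W_j=\frac1{\sigma_j}\Bigl(r_j\log q+\sum_{e\in E_j}\log\xi_e\Bigr).
\]
Let $\cE$ be the event that $W_1+\dots+W_i\le0$ for all regular $P$ and all $i$.

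Suppose $\cE$ fails for $P$, and take the least offending $i$. Replacing $P$ by $P_i$, we obtain a nontrivial regular partition for which every sum $W_l+\dots+W_J$ is nonnegative. The numbers $1-\sigma_j=\rho_j\sigma_j$ are nonnegative and nondecreasing, so summation by parts gives $\sum_j(1-\sigma_j)W_j\ge0$. For a fixed partition this has probability at most $\Gamma(P)$, by \eqref{moment} and Markov's inequality. Hence $\P(\cE)\to1$ by \eqref{sum}.

\smallskip\noindent\emph{Step 5: the wrong labelings.}
Fix an assigned pair $(P,F)$. Define $W_j'$ like $W_j$, with $E_j\cap F$ in place of $E_j$, and let $W'=\sum_jW_j'$. For $h$ as in $A_{P,F}$ put
\[
y_j=\sum_{e\in E_j\cap F}\log\Lambda_e(h)-W_j'+\one_{\{j=J\}}W'.
\]
Then $\sum_jy_j\ge0$. Let $l$ be the largest index with $\sum_{j\ge l}y_j\ge0$. All the sums $y_l+\dots+y_i$ are then nonnegative, and summation by parts gives $\sum_{j\ge l}\sigma_jy_j\ge0$.

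For fixed $l$ and $h$,
\[
\E\Bigl[\exp\sum_{j\ge l}\sigma_jy_j\Bigm|\cF\Bigr]=q^{-(r_l+\dots+r_J)}e^{\sigma_JW'}.
\]
The sum in the exponent is unchanged if $h$ is multiplied on the left by a constant on each part of $P_{l-1}$. So only $q^{r_l+\dots+r_J}$ choices of $h$ need to be considered. A union bound over $l$ and $h$ gives
\[
\P(A_{P,F}\mid\cF)\le\min(1,Je^{\sigma_JW'})\le Je^{(1-\sigma_J)W'}.
\]
On $\cE$, summation by parts gives $\sum_j(\sigma_j-\sigma_J)W_j\le0$. Therefore
\begin{align*}
\P(A_{P,F}\cap\cE)&\le J\,\E\exp\Bigl((1-\sigma_J)W'-\sum_j(\sigma_j-\sigma_J)W_j\Bigr)\\
&=J\prod_j\Bigl(q^{\rho_jr_j}\prod_{e\in E_j\cap F}\E\xi_e^{\rho_j}\prod_{e\in E_j\setminus F}\E\xi_e^{-(\sigma_j-\sigma_J)/\sigma_j}\Bigr).
\end{align*}
Let $x=\sigma_j-\sigma_J$, so that $0\le x\le\min(\bar\rho,1/2)$. By Jensen's inequality, each factor in the last product is at most
\[
1-a-b+a(a/b)^x+b(b/a)^x\le1+3e^KB.
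\]
To check this bound, assume by symmetry that $a>b$ and let $y=(a/b)^x$. The left side is $1+y(1-1/y)(a-b/y)$. Here $y\le e^K$, $1-1/y\le1-\sqrt{b/a}$, and $a-b/y\le3a(1-\sqrt{b/a})$.

Since $1-\varphi(\rho_j)\ge1-B\ge e^{-B/\eps}$, we obtain from \eqref{moment} that
\[
\P(A_{P,F}\cap\cE)\le J\,\Gamma(P)\,e^{O(B|\partial P\setminus F|)}=J\,\Gamma(P)\,e^{o(B|\partial P|)}.
\]
By \eqref{sum} and the count in Step 3, the sum of these probabilities over all assigned pairs tends to zero.
\end{proof}

\section{Impossibility of Synchronization below the Critical Signal}
If \eqref{test} fails, then at some time $t$ there is often a partition of high rate whose boundary is closed. We plant atypical noise on the boundary of this random partition and show that the planting is hard to detect. It follows that the true noise is equally atypical on the boundary of some partition. The first two lemmas say that the family of small boundaries has low complexity. In them, $K$ denotes an absolute constant.

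\begin{lemma}\label{cover}
Let $T$ be a spanning tree of $G$, let $d\ge1$ be an integer and let $0<\delta\le1$. Give the edges of $G$ nonnegative weights with sum $1$. There is a family of at most $(2/\delta)^{Kd}$ edge sets with the following property. If $|\partial P\cap T|\le d$, then some member $A$ satisfies $A\subset\partial P$, and $\partial P\setminus A$ has weight at most $\delta$.
\end{lemma}

\begin{proof}
List the vertices in depth-first order along $T$. The tree paths between consecutive vertices use each edge at most twice in total. So the part of $P$ changes at most $2d$ times along the list.

Independently of $P$, cut the list into as few consecutive blocks as possible, each being a single vertex or having total weighted degree at most $\delta/(4d)$. Two adjacent blocks together have weighted degree more than $\delta/(4d)$, so there are at most $16d/\delta+1$ blocks.

Color the parts of $P$ with colors $1,\dots,k$, where $k=\lceil2/\delta\rceil$, so that the monochromatic edges of $\partial P$ have weight at most $\delta/2$. Recolor with $0$ every block that meets more than one part. The edges touching these blocks have weight at most $\delta/2$. Let $A$ consist of the edges whose ends have distinct nonzero colors. The coloring is constant on blocks and changes at most $4d$ times, so there are at most $(4e/\delta)^{4d}(k+1)^{4d+1}$ possibilities for it.
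\end{proof}

\begin{lemma}\label{uniform}
Let $m\ge\tau$.
\begin{enumerate}
\item[(a)] If $(z_e)_{e\in E}$ are independent and centered, then
\[
\E\max_{|\partial P|\le m}\Bigl|\sum_{e\in\partial P}z_e\Bigr|\le K\Bigl(\frac m\tau\sum_e\E z_e^2\Bigr)^{1/2}.
\]
\item[(b)] Let $F\subset E$, $0\le t<1$ and $0<\delta\le1$. Then
\[
\E\max_P(1-t)^{-|F\cap\partial P|}\le(2/\delta)^{Km/\tau}(1-t)^{-\delta|F|},
\]
where the maximum is over $P$ such that $|\partial P|\le m$ and $\partial P$ is closed at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lfloor\tau\rfloor$ edge-disjoint spanning trees and let $d=\lceil2m/\lfloor\tau\rfloor\rceil\le5m/\tau$. If $|\partial P|\le m$, then $|\partial P\cap T|\le d$ for at least half of the trees $T$. So each maximum is at most twice the average over $T$ of the maximum restricted to $|\partial P\cap T|\le d$. It suffices to treat one tree.

For (a), symmetrize with random signs and condition on $z$. Apply Lemma \ref{cover} with weights $z_e^2/\|z\|_2^2$. It shows that the vectors $(z_e\one_{\{e\in\partial P\}})_e$ are covered by $(2/x^2)^{Kd}$ Euclidean balls of radius $x\|z\|_2$, for $0<x\le1$. Dudley's inequality \cite[Theorem 8.1.3]{Ver} bounds the conditional expectation of the maximum by a constant times
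\[
\|z\|_2\int_0^1\sqrt{d\log(2/x^2)}\,dx=O(\sqrt d\,\|z\|_2).
\]
Taking expectations proves (a).

For (b), we may assume $F\ne\emptyset$ and apply Lemma \ref{cover} with uniform weights on $F$. The maximum is at most
\[
(1-t)^{-\delta|F|}\sum_A(1-t)^{-|F\cap A|}\one_{\{F\cap A\text{ is closed}\}},
\]
and each term of the sum has expectation $1$.
\end{proof}

For $g\in\fG^E$, let $F(g)=\{e:g_e\ne1\}$. Let $n_1(g)$ and $n_2(g)$ be the numbers of edges $e\in F(g)$ with $N_e=1$ and with $N_e=g_e$, respectively. The next lemma is the planting argument.

\begin{lemma}\label{plant}
Suppose that $0<s<1$ and $L\to\infty$. Let $t,R\ge0$ and $\alpha,\beta>0$ depend on $n$, and put $Z=1-a-b+\alpha+\beta$. Assume that
\begin{itemize}
\item $1-t$ and $\P(G_t\text{ is nontrivial and }R(G_t)\ge R)$ are bounded away from $0$;
\item $\log(\alpha/a)$ and $\log(\beta/b)$ are bounded, and $t+I(\alpha,a)+I(\beta,b)=O(B)$;
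\item $I(\alpha,a)+\max\bigl(0,I(\beta,b)-ZR\bigr)\le t$.
\end{itemize}
Then the following hold for every fixed $\gamma>0$.
\begin{enumerate}
\item[(a)] With probability tending to one, there is a nonconstant $h$ such that $g=\psi(h)$ satisfies
\[
\frac{n_2(g)-n_1(g)}{(a-b)|F(g)|}\ge\frac{\beta-\alpha}{(a-b)Z}-\gamma.
\]
\item[(b)] Suppose $\beta=b$. There are $m\ge\tau/4$ and a deterministic family of $e^{O(Bm)}$ partitions, each with $|\partial P|\ge m$ and $r(P)\log q\ge R|\partial P|$, with the following property. With probability tending to one, some member $P$ has at most $(\alpha/Z+\gamma|a-b|)|\partial P|$ correct edges in $\partial P$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both parts together. The second assumption implies that $\log Z$ is bounded and that $(\alpha-a)^2/a+(\beta-b)^2/b=O(B)$. In particular $\alpha-a$, $\beta-b$ and $Z-1$ are $O(|a-b|)$. Fix a small $\delta\in(0,1)$.

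\smallskip\noindent\emph{Step 1: a random pattern.}
Run the contraction process independently of the noise. When $G_t$ is nontrivial and $R(G_t)\ge R$, choose a partition $P$ attaining $\tau(G_t)$ and regard it as a partition of $V$. Then $\partial P$ is closed and $r(P)\log q\ge R|\partial P|$.

For (a), choose $h$ uniformly among the labelings constant on the parts of $P$, and let $g=\psi(h)$. For (b), let $g$ equal one fixed nonidentity element on $\partial P$ and $1$ elsewhere. In both cases $F(g)\subset\partial P$ is the boundary of a partition. Its mean size given $P$ is at least $|\partial P|/2$, so $|F(g)|\ge|\partial P|/4\ge\tau/4$ with conditional probability at least $1/3$.

Hence there is an integer $i\ge0$ such that, with $m=(1+\delta)^i\tau/4$, the event
\[
\cE=\{P\text{ is defined},\ m\le|F(g)|\le(1+\delta)m,\ |\partial P|\le8m\}
\]
has probability at least a constant times $(i+1)^{-2}$. Put $w=Bm=(1+\delta)^iL/4$. Then $w\to\infty$ and $\P(\cE)\ge e^{-o(w)}$. Let $\mu$ be the law of $g$ given $\cE$. We call the elements of its support \emph{patterns}.

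\smallskip\noindent\emph{Step 2: overlaps of patterns.}
For a pattern $g$, let $\P_g$ be the following product law for the noise. On $F(g)$, the variable $N_e$ equals $1$ with probability $\alpha/Z$, equals $g_e$ with probability $\beta/Z$, and equals each other element with probability $b/Z$. Elsewhere its law is unchanged. Let $\cL_g=d\P_g/d\P$.

Fix $g$, write $F=F(g)$, and draw the noise from $\P_g$. Let $\cF$ record, for each $e\in F$, whether $N_e$ is $1$, $g_e$ or neither. For another pattern $g'$ write $F'=F(g')$ and $A=\{e\in F:g_e'=g_e\}$. Then
\begin{equation}\label{overlap}
\log\E_g[\cL_{g'}\mid\cF]=\sum_{e\in A}f_e+\sum_{e\in(F\cap F')\setminus A}f_e',
\end{equation}
where
\begin{align*}
f_e&=-\log Z+\one_{\{N_e=1\}}\log\frac\alpha a+\one_{\{N_e=g_e\}}\log\frac\beta b,\\
f_e'&=-\log Z+\one_{\{N_e=1\}}\log\frac\alpha a+\one_{\{N_e\ne1,g_e\}}\log\Bigl(1+\frac{\beta-b}{(q-2)b}\Bigr).
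\end{align*}
The second sum in \eqref{overlap} is empty if $q=2$, and also in case (b).

Both $f_e$ and $f_e'$ have variance $O(B)$. To compute their means, let $\chi(x)=-\log Z+(x+Z-1)/Z$. Using $\log(1+x)\le x$ for $f_e'$, we find
\[
\E_gf_e=\chi\bigl(I(\alpha,a)+I(\beta,b)\bigr),\qquad \E_gf_e'\le\chi\bigl(I(\alpha,a)\bigr).
\]
Put $\lambda=-\log(1-t)$. The line $\chi$ is tangent to the convex function $-\log(1-x)$ and has slope $1/Z$. So the third assumption gives $\E_gf_e'\le\lambda$ and $\E_gf_e\le\lambda+R$. In case (b) it gives $\E_gf_e\le\lambda$.

The set $F'$ is the boundary of a partition and has at most $2m$ edges. In case (a), $A=F\setminus\{e:g_e\ne g_e'\}$. The set removed here has at most $4m$ edges, and it is the boundary of the partition into level sets of $u\mapsto h'(u)h(u)^{-1}$. Apply Lemma \ref{uniform}(a) to the centered versions of $f_e$ and $f_e'$, extended by zero outside $F$. It shows that the largest deviation of \eqref{overlap} from its mean, over all patterns $g'$, has expectation $O(\sqrt{wm/\tau})=O(w/\sqrt L)$. So with $\P_g$-probability $1-o(1)$, for all patterns $g'$,
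\begin{equation}\label{conditional}
\E_g[\cL_{g'}\mid\cF]\le\exp\bigl(\lambda|F\cap F'|+R|A|+o(w)\bigr).
\end{equation}
In case (b) the term $R|A|$ is absent.

\smallskip\noindent\emph{Step 3: averaging over $g'$.}
Let $P'$ and $h'$ be generated as in Step 1, without conditioning on $\cE$. The graph $G/P'$ has strength exactly $|\partial P'|/r(P')$. If each of its edges is replaced by $r(P')$ copies, the theorem of Nash-Williams and Tutte splits the result into $|\partial P'|$ spanning trees. A uniformly chosen one, $T$, contains each edge of $\partial P'$ with probability $r(P')/|\partial P'|\ge R/\log q$. In case (a), the values of $\psi(h')$ on a spanning tree of $G/P'$ are independent and uniform. By Jensen's inequality,
\[
\E_{h'}e^{R|A|}\le\E_T\E_{h'}q^{|A\cap T|}\le2^{r(P')}.
\]
If $|\partial P'|\le8m$, then $r(P')\le8w/L=o(w)$. Also $F'\subset\partial P'$, and $\partial P'$ is closed at time $t$. Lemma \ref{uniform}(b), with accuracy $1/L$, gives
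\[
\E\bigl[e^{\lambda|F\cap\partial P'|};\ |\partial P'|\le8m\bigr]\le e^{O(w\log L/L)}.
\]
Conditioning on $\cE$ costs a factor $e^{o(w)}$. Hence, in both cases, \eqref{conditional} implies
\begin{equation}\label{average}
\int\E_g[\cL_{g'}\mid\cF]\,d\mu(g')\le e^{o(w)}.
\end{equation}

\smallskip\noindent\emph{Step 4: return to the true law.}
Call a pattern $g$ \emph{matched} if $n_1(g)$ and $n_2(g)$ are within $\delta|a-b|m$ of $\alpha|F(g)|/Z$ and $\beta|F(g)|/Z$, respectively. Under $\P_g$ these counts have variance $O((a+b)m)$. Since $(a-b)^2\ge(a+b)B$, the pattern $g$ is matched with $\P_g$-probability $1-o(1)$.

Under $\P_g$, the variable $\log\cL_g=\sum_{e\in F}f_e$ has variance $O(w)$. Its mean is also $O(w)$, because $\chi(0)\le0$. So for a suitable integer $k=e^{O(w)}$, we have $\cL_g\le k$ with $\P_g$-probability $1-o(1)$.

Draw $g^1,\dots,g^k$ independently from $\mu$ and let $\cL=k^{-1}\sum_j\cL_{g^j}$. Suppose the noise is drawn from $\P_{g^1}$. By \eqref{average} and Markov's inequality, there is a number $z=e^{o(w)}$ such that the event
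\[
\Omega=\{\cL\le z\text{ and some $g^j$ is matched}\}
\]
has probability at least $1/2$. This event is symmetric in $g^1,\dots,g^k$. So when the noise has its true law,
\[
1/2\le\E[\cL_{g^1}\one_\Omega]=\E[\cL\one_\Omega]\le z\,\P(\Omega).
\]
We can therefore fix $g^1,\dots,g^k$ so that, under the true law, one of them is matched with probability at least $e^{-o(w)}$.

\smallskip\noindent\emph{Step 5: concentration.}
Let $S(g)=\sgn(a-b)(n_2(g)-n_1(g))$ in case (a), and $S(g)=-n_1(g)$ in case (b). Write its means under $\P$ and $\P_g$ as $\nu|F(g)|$ and $\nu'|F(g)|$. Then $\nu'-\nu=O(|a-b|)$. Put
\[
\Xi=\max_{j\le k}\bigl(S(g^j)-\nu|F(g^j)|\bigr),\qquad x_0=\delta|a-b|m.
\]
By Step 4, $\P(\Xi\ge y)\ge e^{-o(w)}$ for some $y=(\nu'-\nu)m-O(x_0)$, where the implied constant does not depend on $\delta$.

We use Talagrand's inequality in the form of Klein and Rio \cite[Theorems 1.1(c) and 1.2(c)]{KR}. Consider finitely many sums of centered $[-1,1]$-valued functions of the same independent variables, one function for each variable. If every sum has variance at most $v$, then their maximum $\Xi'$ satisfies
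\[
\P(|\Xi'-\E\Xi'|\ge x)\le2\exp\Bigl(-\frac{x^2}{2v+4\E\Xi'+3x}\Bigr).
\]
This applies to $\Xi/2$ with $v=O((a+b)m)$.

If $\E\Xi\le y-x_0$, then $\E\Xi=O((a+b)m)$, and the inequality gives $\P(\Xi\ge y)\le2e^{-cw}$ for a constant $c>0$. So $\E\Xi>y-x_0$ for large $n$. Applying the inequality to the deviation $\E\Xi-y+2x_0\ge x_0$ now shows that $\P(\Xi\ge y-2x_0)\to1$. On this event, some $j$ has
\[
S(g^j)\ge\bigl(\nu'-O(\delta)|a-b|\bigr)|F(g^j)|.
\]
For $\delta$ small in terms of $\gamma$, this proves (a). It also proves (b), using the partitions that gave rise to $g^1,\dots,g^k$.
\end{proof}

The last lemma is a version of Margulis's sharp threshold for connectivity \cite{Mar}.

\begin{lemma}\label{margulis}
Fix $\eta,\delta>0$. If $s\tau\to\infty$, $(1+\eta)s\le t\le1$ and $\P(G_s\text{ is trivial})\ge\delta$, then $\P(G_t\text{ is trivial})\to1$.
\end{lemma}

\begin{proof}
Fix an integer $k$. Let $f_x=\max(0,1-(|V(G_x)|-1)/k)$. Opening one edge increases $f_x$ by an amount in $[0,1/k]$. The Efron--Stein inequality and Russo's formula give $\Var f_x\le(x/k)\frac{d}{dx}\E f_x$. Hence $\Var f_x\le(2+\eta)/(\eta k)$ for some $x\in[s,(1+\eta/2)s]$. Since $\Var f_x\ge\P(f_x=1)\P(f_x=0)$, the graph $G_x$ has more than $k$ vertices with probability at most $(2+\eta)/(\eta\delta k)$.

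If $G_x$ has at most $k$ vertices, the conditional probability that one of its cuts is still closed at time $t$ is at most $2^ke^{-\eta s\tau/2}$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We start with (b). Choose a cut with at most $2\tau$ edges. Let $h$ equal $1$ on one side and a fixed nonidentity element on the other. Generate $X$ by drawing a uniform labeling $X'$ and choosing $X'$ or $hX'$ by a fair coin, and reveal $X'$. The two possible laws of $Y$ have Hellinger affinity at least $(1-B)^{2\tau}$, since each edge of the cut contributes $2\sqrt{ab}+(q-2)b=1-B$. So every estimator errs with probability at least $(1-B)^{4\tau}/4\ge e^{-4L/\eps}/4$. This proves (b).

For (a), after decreasing $\eps$ we may assume that $s=(1-\eps)s_1$, where $s_1<s^*$ and $s_1\le1-\eps$. Take $\eta$ from Lemma \ref{channel}(c) and let $J=\lceil1/\eta\rceil$. Put $t_j=jB_1/J$, and define $R_j\in[0,C_1]$ by $U_1(R_j)=t_j$.

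With probability at least $1/2$, there is a time $x$ such that $G_x$ is nontrivial and $U_1(R(G_x))\le x$. Let $j\le J-1$ be the largest index with $t_j\le x$. Then $U_1(R(G_x))\le\min(x,B_1)\le t_{j+1}$, so $R(G_{t_j})\ge R(G_x)\ge R_{j+1}$. Hence for some deterministic $j$, the numbers $t=t_j$ and $R=R_{j+1}$ satisfy
\begin{equation}\label{often}
\P(G_t\text{ is nontrivial and }R(G_t)\ge R)\ge1/(2J).
\end{equation}
Note that $R\le\log q/\tau$, $t\le1-\eps$ and $t=O(B)$.

Let $R'=\min(R/(1+\eta),C)$. By Lemma \ref{channel}(c),
\begin{equation}\label{either}
\text{either}\quad R'=C\qquad\text{or}\qquad U(R')\le t-\eta B.
\end{equation}
Let $\rho$ attain $U(R')$ and put $\alpha=\alpha_\rho$. Then $\alpha$ lies between $a$ and $b$, and $\alpha=a$ if $R'=C$. Also $I(\alpha,a)\le U(R')\le t$.

Since $s\le1-\eps$, we have $a,b\ge\eps/q$ and $b\le2/q$. So $\ell$ is bounded below, and $\ell\to\infty$ implies $q\to\infty$. It suffices to prove that every subsequence has a further subsequence on which the success probability tends to zero. We may therefore assume that one of three cases holds.

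\smallskip\noindent\emph{Case 1: $\ell$ is bounded.}
Here $a$ and $b$ have order $1/q$, and $B$ and $C$ have order $(a-b)^2/b$. Let $\beta=\alpha+\kappa(a-b)$ for a small constant $\kappa>0$. Then $\log(\beta/b)$ is bounded, and
\[
I(\beta,b)\le I(\alpha,b)+O(\kappa B)=O(B),\qquad |1-Z|R=O\Bigl(\frac{\log q}{q\tau}\Bigr)=o(B).
\]
If $R'=C$, then $I(\alpha,a)=0$ and $I(\beta,b)-ZR\le-\eta B+O(\kappa B)+o(B)$. Otherwise, Lemma \ref{channel}(a) gives
\[
I(\alpha,a)+\max(0,I(\beta,b)-ZR)\le U(R')+O(\kappa B)+o(B).
\]
By \eqref{often} and \eqref{either}, Lemma \ref{plant} applies when $\kappa$ is small and $n$ is large. Use part (a) with $\gamma<\inf_n\kappa/Z$. With probability tending to one, some $g=\psi(h)$ has $(n_2(g)-n_1(g))/(a-b)>0$. By \eqref{ratio}, the likelihood ratio of $hX$ to $X$ is then $(a/b)^{n_2(g)-n_1(g)}>1$. Thus the maximum likelihood estimator fails. This estimator is optimal, because $\psi(X)$ is uniform on the image of $\psi$.

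\smallskip\noindent\emph{Case 2: $\ell\to\infty$ and $\alpha/a$ is bounded away from $0$.}
Since $\sqrt{ab}/a\to0$, we have $\rho<1$ for large $n$. Hence $R'=I(\alpha,b)\sim\alpha\ell$. Moreover $a\to0$. Otherwise, along a subsequence, $\ell\ge\log(aq)$ would make $R'$ at least a constant times $\log q$, whereas $R'\le\log q/\tau$ and $\tau\to\infty$.

Apply Lemma \ref{plant}(b) with $\beta=b$, so that $Z\to1$. We obtain a family of $e^{O(Bm)}$ partitions, each satisfying
\[
|\partial P|\ge m,\qquad r(P)\log q\ge(1+\eta)R'|\partial P|\ge(1+3\eta/4)\alpha\ell|\partial P|.
\]
Let $A_P$ be the event that $\partial P$ contains at most $(1+\eta/4)\alpha|\partial P|$ correct edges. With probability tending to one, $A_P$ occurs for some $P$ in the family.

Fix such a $P$, and let $\P'$ be the law under which the observations on $\partial P$ are replaced by independent uniform elements. Under $\P'$, the posterior is invariant under $X\mapsto hX$ for every $h$ constant on the parts of $P$. So any estimator succeeds with $\P'$-probability at most $q^{-r(P)}$. If $\partial P$ contains $k$ correct edges, then $d\P/d\P'=(a/b)^k(qb)^{|\partial P|}\le e^{\ell k}$. Therefore, for every estimator $T$,
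\[
\P\bigl(\{T(Y)=\psi(X)\}\cap A_P\bigr)\le q^{-r(P)}e^{(1+\eta/4)\alpha\ell|\partial P|}\le e^{-\eta\alpha\ell m/2}.
\]
Since $B\le a=O(\alpha)$, $\ell\to\infty$ and $Bm\to\infty$, the sum over the family tends to zero.

\smallskip\noindent\emph{Case 3: $\ell\to\infty$ and $\alpha/a\to0$.}
Now $R'\ne C$, and $B$, $s=a-b$ and $I(\alpha,a)$ are all asymptotic to $a$. By \eqref{either}, $t\ge(1+\eta/2)s$ for large $n$. By \eqref{often} and Lemma \ref{margulis}, applied along subsequences, $\P(G_s\text{ is trivial})\to0$.

The observations can be generated by keeping each true difference with probability $s$ and otherwise replacing it by a uniform element of $\fG$. Reveal which edges were kept. If they do not connect $V$, the labels on one component can be multiplied on the left by any group element without changing the posterior. So every estimator succeeds with probability at most $\P(G_s\text{ is trivial})+1/q$, which tends to zero.
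\end{proof}

\section{Synchronization on Expanders}
On an expander the strength of $G_t$ rises quickly from about $d/2$ to about $d$, and it stays there until the last isolated vertex disappears. Assume the hypotheses of Corollary \ref{C1}.

\begin{lemma}\label{profile}
We have $\tau\ge d/2$ for large $n$. Fix $\delta>0$ and $\gamma\in(0,1)$, and let $t=\delta\log n/d$. With probability tending to one, $\tau(G_t)\ge(1-\gamma)d$. Moreover, with probability tending to one, $\tau(G_t)\le d$ if $\delta<1$, and $G_t$ is trivial if $\delta>1$.
\end{lemma}

\begin{proof}
A set of $k\le n/2$ vertices has at least $k\max(cd,d-2(k-1))$ boundary edges. For large $n$ this is at least $d$, so $\tau\ge d/2$.

A given vertex lies in at most $(ed)^{k-1}$ subtrees with $k$ vertices. So the expected number of open clusters of size $k\le n/2$ is at most
\[
n(e\delta\log n)^{k-1}n^{-\delta k\max(c,\,1-2k/d)}.
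\]
If $\delta>1$, the sum over $k$ tends to zero, so $G_t$ is trivial with high probability. For every $\delta$, the sum over $k>K:=\lceil3/(c\delta)\rceil$ tends to zero. Call a cluster \emph{small} if it has at most $K$ vertices. With high probability at most one cluster is not small.

Let $j=\lceil2/\delta\rceil$. By the same count of trees, $j$ given vertices lie in distinct small clusters with probability at most $O(\log n)^{Kj}(1-t)^{jd-O(1)}\le n^{-2+o(1)}$. If $\gamma d$ edges at a vertex lead to small clusters, then at least $(\gamma d-2Kj)^j$ of the $d^j$ tuples of edges at that vertex lead to distinct small clusters. By Markov's inequality and a union bound, with high probability this happens at no vertex. Then there is one large cluster, and every vertex sends at least $(1-\gamma)d$ edges to it. This gives $\tau(G_t)\ge(1-\gamma)d$.

Finally let $\delta<1$. The expected number of isolated vertices is $n^{1-\delta+o(1)}$. For two vertices, the probability that both are isolated is at most $(1-t)^{-2}=1+o(1)$ times the product of the separate probabilities. By Chebyshev's inequality there is an isolated vertex with high probability, and then $\tau(G_t)\le d$.
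\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Condition \eqref{expander} says that $U(\log q/d)\ge\log n/d$. It implies $dB\ge\log n$, and hence $\tau B\to\infty$. By Theorems \ref{T1} and \ref{T2}, it suffices to show that $s^*\sim\bar s$. Fix any $\eps\in(0,1)$.

If $s<(1-\eps)\bar s$, then $U(\log q/d)\le(1-\eps)\log n/d$ by Lemma \ref{channel}(b). By Lemma \ref{profile}, condition \eqref{test} fails with high probability at $t=(1-\eps)\log n/d$. So $s^*\ge(1-\eps)\bar s$ for large $n$.

Now let $s<1$ and $s_0=(1-\eps)s>\bar s$. We claim that $dC_0\ge2\log q$. Since $\varphi_0(\rho)\le\rho C_0$, condition \eqref{expander} gives $dC_0\ge\log q+\log n$, which suffices if $q\le n$. If $q>n$, then $B_0\ge\log n/(2n)$ and $b_0\le2/q$. For large $n$ these imply $a_0\ge B_0$ and $\ell_0\ge\log(q/n)+\log\log n-\log4$. Then \eqref{capacity} gives $dC_0\ge(\ell_0/2)\log n\ge2\log q$.

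Lemma \ref{channel}(c) now yields
\[
U\Bigl(\frac{2\log q}d\Bigr)\ge\frac{4\eta\log n}d,\qquad
U\Bigl(\frac{(1+\eta)\log q}d\Bigr)\ge\frac{(1+4\eta)\log n}d.
\]
The first inequality verifies \eqref{test} for $t\le\eta\log n/d$. By Lemma \ref{profile}, with high probability the second verifies it up to time $(1+\eta)\log n/d$, and $G_t$ is trivial by then. So $s^*\le\bar s/(1-\eps)$ for large $n$.

It remains to evaluate $\bar s$ for $p<p_c$. Suppose first that $q\log n=o(d)$, and let $s$ have order $\sqrt{\log(nq)/(dq)}$. Then $qs\to0$, and \eqref{deriv} gives $\varphi(\rho)\sim qs^2\rho/(2+2\rho)$ uniformly in $\rho\in(0,1]$. Since $q\le n$ for large $n$, condition \eqref{expander} becomes
\[
(1+o(1))\frac{dqs^2}2\ge\min_{0<\rho\le1}(1+\rho)\Bigl(\frac{\log n}\rho+\log q\Bigr)=2\log(nq).
\]

Suppose instead that $d=o(q\log n)$. Since $\varphi\le s$, we have $\bar s\ge\log n/d$. For $s=(1+\eps)\log n/d$ we have $\ell\ge\log(qs)\to\infty$. Take $\rho=K/\ell$ with $K$ a large constant. Then $\varphi(\rho)\ge(1-2e^{-K/2})s$ by \eqref{truncate}, while $\rho\log q\le K+K\log(1/s)/\ell=o(\log n)$. So \eqref{expander} holds for large $n$.
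\end{proof}

\section{Conclusion/Open Questions}
For the uniform observation kernel, the strong recovery threshold is given by the single condition \eqref{test}, whatever the graph and the group. The group enters only through its order, and the graph only through the strengths of its random contractions.

Three questions remain. First, the estimator in Theorem \ref{T1} searches over all labelings; for which growing groups can the threshold be reached in polynomial time? Second, when $s_n^*\to1$ and $p_n<p_c$, Theorem \ref{T2} shows that strong recovery requires $p_n\to0$, but it does not say how fast. What is the exact rate? Finally, is there an analogue of \eqref{test} for general observation kernels, where the subgroups of $\fG$ should also play a role?

\end{document}
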